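# THE EXACT STATIONARITY MOMENT OF MINI-BATCH PROXIMAL ADAM WITH MCMC SAMPLING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing guarantee for proximal Adam with MCMC gradients assumes sub-exponential tails and controls only the $4/3$-moment of a gradient mapping. We determine how far the assumption and the conclusion can be improved. We work in fixed dimension $l\ge2$, with constant hyperparameters obeying the existing step-size bound and a quadratic growth condition on the gradient. The chains have a spectral gap and a $\chi^2$-warm start, and the noise has $q\in[2,4]$ moments. We prove matching upper and lower bounds on the $p$-th moment, $p\le2$, of the true gradient mapping. When $\beta_2>\beta_1^4$, the burn-in is fixed and the batch size is proportional to the horizon, the rate $N^{-p/4}$ in the number of samples holds if and only if $p\le q-2/3$. Thus $4/3$ is the exact limit under finite variance, and mean-square stationarity at this rate needs exactly $8/3$ noise moments. For $\beta_2>\beta_1^2$ we give a single convex problem in the plane, with finite variance, whose mean-square error after $T$ iterations is at least $c/\log^4T$. For such parameters and a Lipschitz regularizer, the loss disappears with a logarithmic burn-in, without constraints, or with a scalar preconditioner. We also obtain the exact exponents for $\beta_2<\beta_1^4$.

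## 1 INTRODUCTION

This paper concerns the composite problem

$$\Phi^{\rm opt}:=\min_{\theta\in\Theta}\{\Phi(\theta):=f(\theta)+h(\theta)\},\tag{1}$$

where $\Theta\subset\mathbb R^l$ is closed and convex, $\nabla f$ is $L$-Lipschitz on $\Theta$, and $h:\mathbb R^l\to\mathbb R$ is convex. The gradient is an integral $\nabla f(\theta)=\int G(\theta;z)\mu_\theta(\mathrm dz)$, estimated by running a Markov chain with stationary law $\mu_\theta$.

Anonymous (2026) proposed MCMC-ProxAdam for this setting, building on Kingma & Ba (2015) and Yun et al. (2021). For sub-exponential $G$ and a total of $N$ samples, that paper bounds the $4/3$-moment of a gradient mapping, raised to the power $3/2$, by $\mathcal O(N^{-1/2})$. It attributes the exponent $4/3$ to the combination of coordinate-wise scaling, Markovian data and unbounded gradients. It also states that the usual second moment would need bounded gradients.

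The exponent comes from a use of Hölder's inequality found in Ward et al. (2019) and Zou et al. (2019), and recent work suggests that it is an artifact. For unconstrained Adam with unbiased finite-variance gradients, Jin, Liang & Zou (2026) improve the confidence dependence from $\delta^{-3/2}$ to $\delta^{-1/2}$, which Jin, Cheng et al. (2026) show to be sharp. Jin, Zhou et al. (2026) obtain the exact mean-square rate $\Theta(N^{-1/2})$ in fixed dimension, as well as exact rates under infinite variance. These three results allow neither constraints nor non-stationary chains.

We show that for MCMC-ProxAdam the exponent $4/3$ is an artifact under sub-exponential tails, but is the exact limit under finite variance.

**Table 1:** Moments $p\le2$ for which the rate $N^{-p/4}$ is established.

| Refs. | Problem | Gradient samples | Moment |
|---|---|---|---|
| Zou et al. (2019) | smooth | unbiased, finite second moment | $p\le4/3$, up to logarithms |
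| Jin, Zhou et al. (2026) | smooth | unbiased, finite variance | $p\le2$ |
| Anonymous (2026) | (1) | MCMC, sub-exponential | $p\le4/3$ |
| Theorem 4 | (1) | MCMC, sub-exponential | $p\le2$ |
| Corollary 1, $\beta_2>\beta_1^4$ | (1) | MCMC, $q$ moments, fixed burn-in | iff $p\le q-2/3$ |

The mechanism is as follows. Take $T$ iterations with batches of size about $T$. Under finite variance, stationary sampling produces a batch error of size $M$ during the run with probability about $M^{-2}$. A warm start can raise this to $M^{-1}$. Adam normalizes the affected coordinate, but an oblique constraint acts as a lever and displaces another coordinate by $\sqrt M$. The same normalization then limits the speed of return. For $M\approx T^2$ the gradient mapping stays of order $T$ for the rest of the run. This contributes $T^{p-2}$ to the $p$-th moment, which exceeds $T^{-p/2}$ exactly when $p>4/3$.

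Our contributions, under the assumptions of Section 2, are the following.

- **Exact worst-case rates.** Theorem 1 gives matching bounds in the horizon, batch size, spectral gap and quality of the start. Its corollaries give the critical moment, the best batch size and the necessary burn-in. The upper bound applies even when the gradient estimator has infinite second moment.
- **A single hard problem.** For $\beta_2>\beta_1^2$, Theorem 2 attains the warm-start term, up to logarithms, on one convex problem that does not depend on the horizon.
- **When the loss disappears.** For $\beta_2>\beta_1^2$ and Lipschitz $h$, Theorem 3 shows that the loss needs both the constraint and the coordinate-wise scaling. Theorem 4 recovers the second moment under the sub-exponential assumption of Anonymous (2026).

Rare large errors are a standard device in lower bounds for adaptive methods (Chezhegov et al., 2025; Jin, Cheng et al., 2026; Jin, Zhou et al., 2026). The kernel in our examples is the extremal one of León & Perron (2004). What is new here is their interaction with the warm start and the weighted projection, together with the matching upper bound.

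## 2 MCMC-ProxAdam AND THE SETTING

**Algorithm 1** (Anonymous, 2026, with constant hyperparameters). Start from $\theta_0\in\Theta$ and $m_{-1}=v_{-1}=0$. For $t=0,\dots,T-1$:

1. After a burn-in, retain MCMC samples $Z_1,\dots,Z_n$ and set $g_t=\frac1n\sum_jG(\theta_t;Z_j)$.
2. Set $m_t=(1-\beta)m_{t-1}+\beta g_t$, $\;v_t=(1-\rho)v_{t-1}+\rho g_t^2$ and $D_t=\mathrm{Diag}(\sqrt{v_t}+\epsilon)$.
3. Set $\theta_{t+1}=\arg\min_{\theta\in\Theta}\{\langle m_t,\theta\rangle+h(\theta)+\frac1{2\alpha}\|\theta-\theta_t\|_{D_t}^2\}$.

Output $\theta_R$, where $R$ is independent and uniform on $\{0,\dots,T-1\}$.

We fix $\epsilon>0$, $\beta,\rho\in(0,1]$ and

$$0<\alpha\le\beta\epsilon/(4L).\tag{2}$$

This is the step-size range of Theorem 2 in Anonymous (2026). The usual Adam parameters are $\beta_1=1-\beta$ and $\beta_2=1-\rho$. We fix $L,\Delta,\sigma>0$ and assume:

- **(H0)** $\Phi(\theta_0)-\Phi^{\rm opt}\le\Delta$, and $\|\nabla f(\theta)\|^2\le2L(\Phi(\theta)-\Phi^{\rm opt}+\Delta)$ on $\Theta$.
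- **(H1)** Given the past, the retained samples of iteration $t$ form a Markov chain with stationary law $\mu_{\theta_t}$ and absolute spectral gap at least $\gamma\in(0,1]$. The law $\nu_t$ of $Z_1$ satisfies $\|\mathrm d\nu_t/\mathrm d\mu_{\theta_t}-1\|_{L^2(\mu_{\theta_t})}\le\chi$.
- **(H2)** For some $q\in[2,4]$, $\mathbb E_{\mu_\theta}\|G(\theta;Z)-\nabla f(\theta)\|^q\le\sigma^q$ on $\Theta$.

Assumption (H0) holds for a suitable $\Delta$ if $\nabla f$ is bounded, which the assumptions of Anonymous (2026) imply. It also holds if $f$ is $L$-smooth on $\mathbb R^l$ and both $f$ and $h$ are bounded below. We call the norm in (H1) the *distance* of $\nu_t$ from stationarity. A burn-in of $n_b$ steps turns an initial distance $\chi_0$ into at most $\chi_0(1-\gamma)^{n_b}$.

We measure stationarity by the classical gradient mapping (Ghadimi et al., 2016),

$$\mathcal G(\theta)=L(\theta-\theta^+),\qquad\theta^+=\arg\min_{y\in\Theta}\Big\{\langle\nabla f(\theta),y\rangle+h(y)+\tfrac L2\|y-\theta\|^2\Big\}.$$

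Anonymous (2026) uses $\widehat{\mathcal G}_t=D_t(\theta_t-\theta_{t+1})/\alpha$ instead. That quantity equals $m_t$ for smooth unconstrained problems, so it contains the raw noise and is unsuitable for heavy tails. Theorems 1–3 concern $\mathcal G$, and Theorem 4 covers both.

Write $\xi_t=g_t-\nabla f(\theta_t)$, $N=nT$, and let $b=\gamma n$ be the effective batch size. Define

$$V_p=\sup\mathbb E\|\mathcal G(\theta_R)\|^p,$$

the supremum being over all problems and samplers in dimension $l$ that satisfy (H0)–(H2). Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim,\asymp$ depend only on $l,L,\Delta,\sigma,\alpha,\beta,\rho,\epsilon,p,q$. They do not depend on $T,n,\gamma,\chi$.

## 3 ANALYSIS OF THE MCMC ERROR

We begin with a Rosenthal-type inequality that isolates the effect of the start. Stationary inequalities of this kind are classical (Shao, 1995). Here $\|\cdot\|_s$ is the $L^s(\mu)$ norm.

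**Lemma 1.** *Let $(Z_j)$ have stationary law $\mu$, absolute spectral gap at least $\gamma$, and initial distance at most $\chi$. Let $b=\gamma n\ge1$, $s\in[1,4]$, and let $Y$ be $\mathbb R^l$-valued with $\mu Y=0$. Then, with $C$ depending only on $s$,*

$$\mathbb E\Big\|\frac1n\sum_{j=1}^nY(Z_j)\Big\|^s\le C\Big(\mathbf 1_{\{s>2\}}b^{-s/2}\|Y\|_2^s+b^{1-s}\|Y\|_s^s+\chi b^{-s}\|Y\|_{2s}^s\Big).$$

*The last term is omitted when $\chi=0$.*

Under (H1) and (H2), the moments of $\xi_t$ above order $q/2$ may be infinite. The next lemma replaces the usual mean-square error bound.

**Lemma 2.** *Assume (H1), (H2), $\chi\le1$ and $b\ge1$. Let $\varphi\ge0$ be nondecreasing on $[0,\infty)$ with*

$$\varphi(x)\le A_0(x^2+x^4),\qquad\varphi(x)\le A_1x^q,\qquad\varphi(x)\le A_2x^{q/2}.$$

*The third condition may be dropped if $\chi=0$. Then, conditionally on the past,*

$$\mathbb E\,\varphi(\|\xi_t\|)\lesssim A_0b^{-1}+A_1b^{1-q}+\chi A_2b^{-q/2},\qquad\mathbb E\min\{\|\xi_t\|^2,\|\xi_t\|\}\lesssim b^{-1}.$$

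## 4 CONVERGENCE ANALYSIS AND LOWER BOUNDS

The rates depend on the momentum parameters through one exponent. Informally, a single error of size $M$ can raise $\Phi$ by about $M^\kappa$, where

$$\kappa=\begin{cases}1,&\beta_2>\beta_1^4\ \text{ or }\ \beta_1=0,\\[2pt] 2-4\log\beta_1/\log\beta_2,&0<\beta_2<\beta_1^4,\\[2pt] 2,&\beta_2=0<\beta_1.\end{cases}$$

The curve $\beta_2=\beta_1^4>0$ is excluded throughout this section. The condition $\beta_2>\beta_1^4$ is the one in Kingma & Ba (2015), and it includes the default parameters.

**Theorem 1.** *Let $l\ge2$, $p\in(0,2]$, $q\in[2,4]$ and $\chi\in[0,1]$. Put*

$$\mathcal R=T^{-p/2}+T^{\,p+1-2q/\kappa}\,b^{1-q}+\chi\,T^{\,p+1-q/\kappa}\,b^{-q/2}.$$

*(i) If $b\ge T$, and either $p\kappa\le q$ or $\chi=0$, then $V_p\lesssim\mathcal R$.*

*(ii) If $b\ge1$ and $T$ exceeds a constant, then $V_p\gtrsim\mathcal R$. This holds already for convex $f$, $h=0$, and reversible three-state chains that do not depend on $\theta$.*

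The condition $p\kappa\le q$ is automatic when $\kappa=1$. We first take a batch size proportional to the horizon, as in Corollary 2 of Anonymous (2026).

**Corollary 1 (critical moment).** *In the setting of Theorem 1, fix $\chi$, let $n=\lceil T/\gamma\rceil$, and put $p^*=(q-2+2q/\kappa)/3$. Then $V_p=\mathcal O((\gamma N)^{-p/4})$ as $T\to\infty$ if and only if*

$$p\le p^*\quad(\chi>0),\qquad\qquad p\le2p^*\quad(\chi=0).$$

For $\kappa=1$ we have $p^*=q-2/3$. One may therefore weaken the tail assumption to finite variance and keep $p=4/3$, or reach $p=2$ with $q=8/3$, and neither can be improved. With a stationary start and finite variance, the mean-square rate holds if and only if $\beta_2\ge\beta_1^6$.

Larger batches do not repair the loss, but a longer burn-in does.

**Corollary 2 (best batch size).** *Let $l\ge2$, $\kappa=1$, $q=2$, $p\in[4/3,2]$ and $\gamma\bar N\ge8$. For fixed $\chi\in(0,1]$, with constants that may depend on $\chi$,*

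$$\inf_{n\ge1/\gamma,\ nT\le\bar N}V_p\asymp(\gamma\bar N)^{-1/3}.$$

**Corollary 3 (burn-in).** *Let $l\ge2$, $\kappa=1$, $q=2$, $\gamma<1$ and $n=\lceil T/\gamma\rceil$ with $T$ large. Over samplers that start at distance at most $\chi_0\le1$ and discard $n_b$ steps, the worst case of $\mathbb E\|\mathcal G(\theta_R)\|^2$ has order*

$$T^{-1}+\chi_0(1-\gamma)^{n_b}.$$

With a fixed burn-in and $\chi_0>0$, the worst-case mean square thus does not tend to zero, although the batch size tends to infinity. Discarding $\gamma^{-1}\log T$ steps, a vanishing fraction of the batch, restores the rate $1/T$.

The instances in Theorem 1 depend on $T$. The next result shows that the warm-start term does not rely on this.

**Theorem 2.** *Let $\beta_2>\beta_1^2$, $\gamma\in(0,1)$ and $q\in[2,4]$. Consider the convex problem with $h=0$, $\theta_0=0$ and*

$$f(w,z)=\frac L2z^2,\qquad\Theta=\Big\{(w,z):z\ge0,\ \ 0\le w\le\frac{\alpha\beta}8\Big(1-\frac1{\log(z+e)}\Big)\Big\}.$$

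*There is one sampler, with gap $\gamma$, initial distance at most $1$, and satisfying (H2), with the following property. For every fixed burn-in $n_b$, every $p\in(0,2]$, and $n=\lceil T/\gamma\rceil$,*

$$\mathbb E\|\mathcal G(\theta_R)\|^p\ge c\,\frac{T^{\,p+1-3q/2}}{(\log T)^{q+2}}$$

*for all large $T$. Here $c$ and the threshold on $T$ may also depend on $\gamma$ and $n_b$.*

## 5 WHEN THE SECOND MOMENT IS RECOVERED

For $\kappa=1$, Theorem 1 shows that the loss needs a non-stationary start and $q<8/3$. The next theorem concerns the roles of the constraint and the coordinate-wise scaling.

**Theorem 3.** *Assume (H0)–(H2) with $q=2$, $\chi\le1$ and $b\ge T$. Let $\beta_2>\beta_1^2$ and let $h$ be Lipschitz. Suppose that one of the following holds:*

- *(a) $\Theta=\mathbb R^l$;*
- *(b) $\Theta$ is a product of intervals and $h$ is separable;*
- *(c) every entry of $g_t^2$ in Algorithm 1 is replaced by $\|g_t\|^2$.*

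*Then $\mathbb E\|\mathcal G(\theta_R)\|^2\lesssim1/T$, where the constant also depends on the Lipschitz constant of $h$.*

Case (a) includes $L_1$ regularization. Finally, we return to sub-exponential gradients.

**Theorem 4.** *Assume (H0), (H1), and $\|\langle G(\theta;\cdot),u\rangle\|_{\psi_1(\mu_\theta)}\le B$ for all $\theta\in\Theta$ and unit vectors $u$. Allow any sequence $\rho_t\in[0,1]$ in place of $\rho$. If $b\ge\max\{1,\sqrt{1+\chi}\,lB^2T\}$, then*

$$\mathbb E\|\mathcal G(\theta_R)\|^2+\mathbb E\|\widehat{\mathcal G}_R\|^2\le C/T,$$

*where $C$ depends only on $L,\Delta,\alpha,\beta,\epsilon$.*

Bounded stochastic gradients are therefore not needed for the second moment. The sample complexity here is linear in $l$, whereas the constant in Anonymous (2026) is exponential in $l$.

## 6 CONCLUSION

In fixed dimension, with $\beta_2>\beta_1^4$, a fixed burn-in and batches proportional to the horizon, MCMC-ProxAdam attains the rate $N^{-p/4}$ for $p\le2$ exactly when $p\le q-2/3$. A logarithmic burn-in removes the restriction. Our lower bounds concern this algorithm, and they use samplers built for the purpose. We have not treated the curve $\beta_2=\beta_1^4>0$ or horizon-dependent $\alpha,\beta,\rho,\epsilon$ in Theorem 1.

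## REFERENCES

Anonymous. A mini-batch proximal Adam algorithm for nonsmooth nonconvex stochastic composite optimization via MCMC sampling. Submitted to ICLR 2027, 2026.

J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.

S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 155, 2016.

M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 188, 1969.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. *OPT Workshop*, 2021.

R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, and Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.

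R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.

R. Jin, H. Zhou, X. Bai, and Z. Wang. The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.*, 14, 2004.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Q.-M. Shao. Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.*, 23, 1995.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*, 2019.

J. Yun, A. C. Lozano, and E. Yang. Adaptive proximal gradient methods for structured neural networks. *NeurIPS*, 2021.

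F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

# APPENDIX

## A DEFINITIONS AND STANDARD FACTS

Let $\Pi$ be the kernel that draws from $\mu$. A kernel $P$ has absolute spectral gap at least $\gamma$ if $\|P-\Pi\|_{L^2(\mu)\to L^2(\mu)}\le1-\gamma$. The adjoint has the same norm, so each step multiplies the distance from stationarity by at most $1-\gamma$.

We use two published results, both with constants independent of $l$.

- **Riesz–Thorin** for vector-valued functions (Bergh & Löfström, 1976). A linear map with norms $K_0$ on $L^{s_0}$ and $K_1$ on $L^{s_1}$ has norm at most $2K_0^{1-\vartheta}K_1^\vartheta$ on $L^s$, where $1/s=(1-\vartheta)/s_0+\vartheta/s_1$.
- **Burkholder–Rosenthal** (Pinelis, 1994). For $\mathbb R^l$-valued martingale differences $X_j$ and $s\ge2$,
$$\mathbb E\Big\|\sum_jX_j\Big\|^s\le C_s\Big(\mathbb E\Big(\sum_j\mathbb E[\|X_j\|^2\mid\text{past}]\Big)^{s/2}+\sum_j\mathbb E\|X_j\|^s\Big).$$

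The descent lemma and the nonexpansiveness of the proximal map give, respectively,

$$\|\mathcal G(\theta)\|^2\le2L(\Phi(\theta)-\Phi^{\rm opt}),\qquad\|\mathcal G(\theta)\|\le\|\nabla f(\theta)+u\|\quad\text{for }u\in\partial(h+\iota_\Theta)(\theta),\tag{3}$$

where $\iota_\Theta$ is the convex indicator of $\Theta$. From now on $a=\beta_1$, $r=\sqrt{\beta_2}$ and $0^0=1$.

## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 1

Let $S_k=\sum_{j\le k}Y(Z_j)$. In the first two steps assume $\|P-\Pi\|\le1/2$.

*Stationary start.* The map $Y\mapsto\sum_{j\le k}(Y(Z_j)-\mu Y)$ has norm at most $2k$ on $L^1$. On $L^2$ its norm is at most $\sqrt{3k}$, because $\sum_{i,j\le k}2^{-|i-j|}\le3k$. Interpolation gives

$$\mathbb E_\mu\|S_k\|^s\lesssim k\|Y\|_s^s\qquad(1\le s\le2).\tag{4}$$

For $s\in(2,4]$ we use the martingale decomposition of Gordin (1969). Interpolating between $L^2$ and $L^\infty$ shows that $P^j-\Pi$ has norm $\lesssim2^{-j/2}$ on $L^s$. Hence $F=\sum_{j\ge0}P^jY$ satisfies $Y=F-PF$, $\|F\|_2\lesssim\|Y\|_2$ and $\|F\|_s\lesssim\|Y\|_s$. Write

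$$S_k=\sum_{j\le k}\big(F(Z_{j+1})-PF(Z_j)\big)+F(Z_1)-F(Z_{k+1}).$$

The summands are martingale differences with conditional second moments at most $Q(Z_j)$, where $Q=P\|F\|^2$. Apply Burkholder–Rosenthal, and then apply (4) to $Q-\mu Q$ with exponent $s/2$. This gives

$$\mathbb E_\mu\|S_k\|^s\lesssim k^{s/2}\|Y\|_2^s+k\|Y\|_s^s\qquad(2<s\le4).\tag{5}$$

*Warm start.* Let $S^{(i)}$ be the part of $S_k$ with indices in $[2^i,2^{i+1})$. The law of $Z_{2^i}$ has distance at most $\chi2^{1-2^i}$. By Cauchy–Schwarz and Minkowski,

$$\mathbb E\|S^{(i)}\|^s\le\mathbb E_\mu\|S^{(i)}\|^s+\chi\,2^{1-2^i}\,2^{is}\|Y\|_{2s}^s.$$

Take $s$-th roots and sum over $i$. The stationary terms are bounded by geometric series, and $\sum_i2^{i+(1-2^i)/s}<\infty$. So (4) and (5) hold for the warm start after adding $\chi\|Y\|_{2s}^s$ on the right.

*General gap.* Split $\{1,\dots,n\}$ into residue classes modulo $m=\lceil1/\gamma\rceil$. Each class has at most $2b$ elements. It is a chain with kernel $P^m$, where $\|P^m-\Pi\|\le1/2$, and with initial distance at most $\chi$. Minkowski's inequality and $m/n\le2/b$ finish the proof. ∎

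### B.2 Proof of Lemma 2

Condition on the past and let $X=G(\theta_t;\cdot)-\nabla f(\theta_t)$. Let $Y'$ and $Y''$ be the $\mu$-centered versions of $X\mathbf 1_{\{\|X\|\le b\}}$ and $X\mathbf 1_{\{\|X\|>b\}}$. Their batch averages satisfy $\xi_t=\xi'+\xi''$, so

$$\varphi(\|\xi_t\|)\le\varphi(2\|\xi'\|)+\varphi(2\|\xi''\|).$$

By (H2), $\|Y'\|_s^s\lesssim b^{s-2}$ for $s\in[2,8]$ and $\|Y''\|_s^s\lesssim b^{s-q}$ for $s\in[1,q]$. Lemma 1 with $s=2$ and $s=4$ gives $\mathbb E(\|\xi'\|^2+\|\xi'\|^4)\lesssim1/b$. This accounts for the term $A_0/b$.

Next we separate the stationary part of the initial law. If $\chi>0$, put $u=(\mathrm d\nu/\mathrm d\mu-1)_+/\chi$, so that $\mu u\le\|u\|_2\le1$. Then $\omega=(1+u-\mu u)\mu$ is a probability measure at distance at most $1$, and $\nu\le\mu+\chi\omega$. Therefore

$$\mathbb E_\nu\varphi(2\|\xi''\|)\lesssim A_1\mathbb E_\mu\|\xi''\|^q+\chi A_2\mathbb E_\omega\|\xi''\|^{q/2},$$

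and the last term is absent if $\chi=0$. Lemma 1 gives

$$\mathbb E_\mu\|\xi''\|^q\lesssim b^{(1-q)q/2}+b^{1-q}\lesssim b^{1-q},\qquad\mathbb E_\omega\|\xi''\|^{q/2}\lesssim b^{1-q}+b^{-q/2}\lesssim b^{-q/2}.$$

This proves the first claim. The second is the case $q=2$, $\varphi(x)=\min\{x^2,x\}$, since (H2) implies its own version with $q=2$. ∎

## C PROOFS FOR SECTION 4

### C.1 Pathwise lemmas

Write $d_t=\theta_{t+1}-\theta_t$, $\Phi_t=\Phi(\theta_t)-\Phi^{\rm opt}$ and $x_t=\|\xi_t\|$. Decompose the momentum as $m_t=\nabla f(\theta_t)-\eta_t+e_t$, where

$$e_t=\beta\sum_{k\le t}a^{t-k}\xi_k,\qquad\eta_t=\nabla f(\theta_t)-\beta\sum_{k\le t}a^{t-k}\nabla f(\theta_k).$$

Let $E_\tau^2=\sum_{t<\tau}\|e_t\|^2_{D_t^{-1}}$. The first lemma follows the momentum-error argument of Guo et al. (2021) and Anonymous (2026), but keeps the noise in the norm $D_t^{-1}$.

**Lemma C.1.** *Assume (H0) and (2). For any matrices $D_t\succeq\epsilon I$,*

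$$\Phi_\tau+\|\nabla f(\theta_\tau)\|^2+\sum_{t<\tau}\big(\|d_t\|_{D_t}^2+\|\eta_t\|^2\big)\lesssim1+E_\tau^2,\tag{6}$$

$$\|\mathcal G(\theta_{t+1})\|^2+\|\widehat{\mathcal G}_t\|^2\lesssim\|\eta_t\|^2+\|D_t\|\big(\|d_t\|_{D_t}^2+\|e_t\|_{D_t^{-1}}^2\big).\tag{7}$$

*The constants depend only on $L,\Delta,\alpha,\beta,\epsilon$.*

*Proof.* The optimality condition of the update is $-m_t-D_td_t/\alpha\in\partial(h+\iota_\Theta)(\theta_{t+1})$. By (3),

$$\|\mathcal G(\theta_{t+1})\|\le L\|d_t\|+\|\eta_t\|+\|e_t\|+\|D_td_t\|/\alpha,$$

which gives (7). The same optimality condition, the descent lemma and Young's inequality give

$$\Phi_{t+1}-\Phi_t\le\|\eta_t\|\|d_t\|+\frac L2\|d_t\|^2+\alpha\|e_t\|_{D_t^{-1}}^2-\frac3{4\alpha}\|d_t\|_{D_t}^2.\tag{8}$$

We have $\eta_0=a\nabla f(\theta_0)$ and $\|\eta_t\|\le a(\|\eta_{t-1}\|+L\|d_{t-1}\|)$. Also $\|\nabla f(\theta_0)\|^2\le4L\Delta$ by (H0). With $S=\sum_{t<\tau}\|d_t\|^2$, Young's convolution inequality gives

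$$\Big(\sum_{t<\tau}\|\eta_t\|^2\Big)^{1/2}\le\sqrt{4L\Delta/\beta}+\frac{La}\beta\sqrt S.\tag{9}$$

By Cauchy–Schwarz, the bound $a/\beta+1/2\le1/\beta$, and (2),

$$\sum_{t<\tau}\Big(\|\eta_t\|\|d_t\|+\frac L2\|d_t\|^2\Big)\le\Delta+\frac{2L}\beta S\le\Delta+\frac\epsilon{2\alpha}S.\tag{10}$$

Summing (8) now yields $\Phi_\tau+\frac1{4\alpha}\sum_{t<\tau}\|d_t\|_{D_t}^2\le2\Delta+\alpha E_\tau^2$. Together with (H0) and (9), this proves (6). ∎

Call an index $k$ *large* if $x_k>1$, and *small* otherwise. For a constant $C_0\ge1$, define

$$U_0=C_0,\qquad U_{t+1}=\big(1+C_0\min\{x_t^2,1\}\big)U_t+C_0x_t^{\kappa/2}\mathbf 1_{\{x_t>1\}},\qquad U=U_T.\tag{11}$$

**Lemma C.2.** *For a sufficiently large constant $C_0$, every trajectory satisfies*

$$\max_{t<T}\|\mathcal G(\theta_t)\|^2\lesssim U^2,\qquad\sum_{t<T}\|\mathcal G(\theta_t)\|^2\lesssim U^3.\tag{12}$$

*Proof. Step 1: the effect of one error.* We claim that for $x\ge1$,

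$$\sum_{j\ge0}\frac{a^{2j}x^2}{1+r^jx}\lesssim x^\kappa.\tag{13}$$

This is immediate if $a=0$ or $r=0$. If $a^2<r$, the sum is at most $x\sum_j(a^2/r)^j$. If $0<r<a^2$, split the sum at $j^*=\log x/\log(1/r)$. Bound the terms by $x(a^2/r)^j$ below $j^*$ and by $a^{2j}x^2$ above it. Both series are $\lesssim a^{2j^*}x^2=x^\kappa$.

Let $k$ be large and $t\ge k$. If $|\xi_{k,i}|\ge2|\partial_if(\theta_k)|$, then $|g_{k,i}|\ge|\xi_{k,i}|/2$, so $D_{t,ii}\gtrsim1+r^{t-k}|\xi_{k,i}|$. For the other coordinates we use $D_{t,ii}\ge\epsilon$ and $|\xi_{k,i}|<2|\partial_if(\theta_k)|$. Each summand of (13) increases with $x\ge0$, so

$$\sum_{t\ge k}a^{2(t-k)}\|\xi_k\|_{D_t^{-1}}^2\lesssim x_k^\kappa+\|\nabla f(\theta_k)\|^2\lesssim x_k^\kappa+1+E_k^2.$$

*Step 2: all errors.* Apply the triangle inequality in the norm defining $E_\tau$. Treat the small indices together by Young's convolution inequality, and treat each large index by Step 1. For a large enough $C_0$,

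$$1+E_\tau\le C_0\Big(1+\sum_{k<\tau,\ \rm small}x_k^2+\sum_{k<\tau,\ \rm large}\big(1+E_k+x_k^{\kappa/2}\big)\Big).$$

Comparing with (11), induction gives $1+E_\tau\le U_\tau$. By (6) and (3), $\|\nabla f(\theta_t)\|+\|\mathcal G(\theta_t)\|\lesssim U$ for all $t\le T$.

*Step 3: removing the preconditioner.* Let $y_t=\sum_{k\le t,\ \rm large}r^{t-k}x_k$. Call $t<T$ *good* if $y_t\le1$, and *bad* otherwise. Then

$$\sum_{t<T}\min\{y_t,1\}\le\sum_{k\ \rm large}\ \sum_{j\ge0}\min\{r^jx_k,1\}\lesssim\sum_{k\ \rm large}(1+\log x_k)\lesssim U.\tag{14}$$

So there are $\lesssim U$ bad times, and they contribute $\lesssim U^3$ to $\sum_t\|\mathcal G(\theta_{t+1})\|^2$. Moreover,

$$\|D_t\|\le\epsilon+\Big(\rho\sum_{k\le t}r^{2(t-k)}\|g_k\|^2\Big)^{1/2}\le\epsilon+\max_{k\le t}\|\nabla f(\theta_k)\|+1+y_t.\tag{15}$$

Thus $\|D_t\|\lesssim U$ at good times. By (7) and (6), these times also contribute $\lesssim U^3$. ∎

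### C.2 Proof of Theorem 1(i)

Let $\Psi(u)=u^p\min\{1,u/T\}^{p/2}$. By (12) and Jensen's inequality, $\mathbb E\|\mathcal G(\theta_R)\|^p\lesssim\mathbb E\Psi(U)$.

The function $\Psi$ is nondecreasing, and $\Psi(cu)\le c^3\Psi(u)$ for $c\ge1$. Considering the cases $x_t\le1$ and $x_t>1$ in (11), we obtain

$$\Psi(U_{t+1})\le\big(1+C\min\{x_t^2,1\}\big)\Psi(U_t)+C\varphi(x_t),\qquad\varphi(x)=\Psi(x^{\kappa/2})\mathbf 1_{\{x>1\}}.$$

For $s\ge p$, the ratio $\Psi(u)/u^s$ is monotone on $[1,T]$ and nonincreasing afterwards. Hence $\Psi(u)\le(T^{-p/2}+T^{p-s})u^s$ for $u\ge1$. Take $s=2q/\kappa$ and, if $\chi>0$, also $s=q/\kappa$. Together with $\Psi(u)\le T^{-p/2}u^3$ for $u\ge1$, this shows that Lemma 2 applies with

$$A_0=T^{-p/2},\qquad A_1=T^{-p/2}+T^{p-2q/\kappa},\qquad A_2=T^{-p/2}+T^{p-q/\kappa}.$$

The variable $U_t$ is determined by the past, $b\ge T$ and $q\ge2$. Therefore

$$\mathbb E\Psi(U_{t+1})\le(1+C/T)\,\mathbb E\Psi(U_t)+C\mathcal R/T.$$

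Iterating from $\Psi(U_0)\lesssim T^{-p/2}$ gives $\mathbb E\Psi(U)\lesssim\mathcal R$. ∎

This argument used only (11), (12) and $0<\kappa\le2$.

### C.3 Proof of Theorem 1(ii)

All examples have $h=0$, $\Phi^{\rm opt}=0$, $f(\theta_0)\le\Delta$ and $\|\nabla f\|^2\le2Lf$, so (H0) holds. Unused coordinates stay at zero. Let $\mathbf e$ be the first coordinate vector.

**The term $T^{-p/2}$.** Use exact gradients on $\mathbb R$, and put $\zeta^2=\Delta/(1/L+\alpha T/\epsilon)$. Let $f(0)=0$, and let $f'(z)$ be $Lz$ clipped to $[-\zeta,\zeta]$. Start at $\theta_0=\zeta/L+\alpha\zeta T/\epsilon$, where $f(\theta_0)\le\zeta\theta_0=\Delta$. Every step has length at most $\alpha\zeta/\epsilon$, so $f'(\theta_t)=\zeta$ throughout the run. Hence $V_p\gtrsim T^{-p/2}$ for every $T\ge1$.

The other two terms use the following sampler.

**Lemma C.3.** *Let $b\ge1$, $M\ge1$ and $\chi\le1$. There is a reversible three-state sampler satisfying (H1) and (H2), whose errors do not depend on $f$ or $\theta$, with the following property. With probability at least a constant times*

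$$P_M=\min\big\{1,\ Tb^{1-q}M^{-q}+\chi Tb^{-q/2}M^{-q/2}\big\},$$

*there are $t_0<T/4$ and $M'\in[M,4M]$ such that $\xi_{t_0}=-M'\mathbf e$ and all other $\xi_t$ vanish.*

*Proof.* On $\{-1,0,1\}$, put $\mu(\pm1)=\pi/2$ and

$$P=(1-\gamma)I+\gamma\Pi,\qquad G(\theta;Z)=\nabla f(\theta)-4bMZ\,\mathbf e,\qquad\nu=\mu+\tfrac12\chi\sqrt\pi\,(\delta_1-\delta_0).$$

Each batch starts independently from $\nu$. Here $\pi$ is the largest number with

$$\pi\le(\sigma/(4bM))^q\qquad\text{and}\qquad\varpi:=b\pi+\chi\sqrt\pi\le1/(8T).$$

Then (H2) holds and $T\varpi\gtrsim P_M$. The squared distance of $\nu$ is $\frac{\chi^2\pi}4\big(\frac2\pi+\frac1{1-\pi}\big)\le\chi^2$, so (H1) holds.

Let $K_0=\lceil1/(2\gamma)\rceil$. There are at least $1/(4\gamma)$ integers $K\in(K_0/2,K_0]$. Each satisfies $1/4\le\gamma K\le1$ and $(1-\gamma)^{K-1}\ge1/2$, and leaves at least $n/2$ positions for an interval of length $K$ in the batch.

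Consider the path that equals $1$ on such an interval and $0$ elsewhere. Its error is $-4\gamma KM\,\mathbf e$. We have $P(0,1)=\gamma\pi/2$, $P(1,0)\ge7\gamma/8$, $P(0,0)^n\ge7/8$ and $\nu(0)\ge7/8$. So the path has probability $\gtrsim\gamma^2\pi$. If the interval begins at the first sample, the probability is $\gtrsim\gamma(\pi+\chi\sqrt\pi)$.

Summing over intervals, one batch has an error of the required form with probability $\gtrsim\varpi$. A batch visits a nonzero state with probability at most $2\varpi$. The stated event therefore has probability $\gtrsim T\varpi(1-2\varpi)^T\gtrsim T\varpi$. ∎

Put $M=(C_1T)^{2/\kappa}$ and $\Lambda=M^{\kappa/2}=C_1T$, for a large constant $C_1$. We construct a problem such that, on a constant fraction of the event in Lemma C.3,

$$\|\mathcal G(\theta_t)\|\gtrsim\Lambda\qquad\text{for all }t\in[T/2,T).\tag{16}$$

This gives $V_p\gtrsim T^pP_M$. Since $q\ge\kappa$ and $b\ge1$, the sum in the definition of $P_M$ is $\lesssim1$. So $T^pP_M$ has the order of the last two terms of $\mathcal R$.

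In both constructions $\theta_0=0$ and nothing moves before $t_0$. We count time by $j=t-t_0$. The implied constants in the two constructions do not depend on $C_1$.

**The case $\kappa=1$: a lever.** Let $\delta=M^{-1/2}$, $\Theta=\{(\delta z,z):z\in\mathbb R\}$ and $f(w,z)=Lz^2/2$. On this line $\|\mathcal G\|=L|z|/\sqrt{1+\delta^2}$, and the update is

$$z_{j+1}-z_j=-\alpha\,\frac{\delta m_{j,1}+m_{j,2}}{\delta^2D_{j,11}+D_{j,22}}.$$

The first step lands at

$$z_1=\frac{\alpha\beta\delta M'}{\delta^2(\sqrt\rho M'+\epsilon)+\epsilon}\asymp\sqrt M=\Lambda.$$

Suppose that $z_1,\dots,z_j\in[z_1/2,2z_1]$. Then $\delta|m_{j,1}|\le4\Lambda$, $|m_{j,2}|\le2Lz_1$ and $D_{j,22}\ge\sqrt\rho Lz_1/2$. The next step therefore has length at most a constant $C$. For large $C_1$ we have $CT\le z_1/2$, so the supposition holds for all $j\le T$ by induction. This proves (16).

**The case $\kappa>1$: a wall.** Here $r<a^2$. Let $\Theta=\mathbb R$ and $f_H(z)=\frac L2(z-H)_+^2$, where $H\ge0$ is chosen below. Until it passes $H$, the iterate follows the free trajectory

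$$z_0=0,\qquad z_{j+1}-z_j=s_j:=\frac{\alpha\beta a^jM'}{\sqrt\rho\,r^jM'+\epsilon}.$$

Let $J\ge1$ be the least integer with $r^JM\le1$. Then $a^JM\asymp\Lambda$, so $s_J\asymp\Lambda$. If $r>0$, then

$$z_J\lesssim\sum_{j<J}(a/r)^j\lesssim(a/r)^{J-1}\le a^{J-1}M\lesssim\Lambda.$$

If $r=0$, then $J=1$ and $z_1\lesssim1$. In both cases $z_{J+1}\le C_2\Lambda$ for a constant $C_2$.

For each $M'$, the interval $I(M')=[z_J,z_J+s_J/2]$ thus fills at least a constant fraction of $[0,C_2\Lambda]$. The law of $M'$ does not depend on $H$. By Fubini's theorem, some deterministic $H$ belongs to $I(M')$ on a constant fraction of the event in Lemma C.3.

On that sub-event, the iterate at time $J+1$ exceeds $H$ by an amount $\zeta\in[s_J/2,s_J]$, and $|m_J|\lesssim\Lambda$. While the excess stays in $[\zeta/2,2\zeta]$, we have $|m_j|\lesssim\Lambda$ and $D_j\ge\sqrt\rho L\zeta/2\gtrsim\Lambda$. The steps are then bounded by a constant. As before, for large $C_1$ the excess stays in this interval for the rest of the run. Finally, $J=\mathcal O(\log T)$, so $t_0+J+1\le T/2$ for large $T$. This proves (16). ∎

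### C.4 Proofs of the corollaries

*Corollary 1.* Here $b\asymp T$ and $\gamma N\asymp T^2$. The second term of $\mathcal R$ is $\mathcal O(T^{-p/2})$ exactly when $p\le2p^*$. For $\chi>0$, the third is $\mathcal O(T^{-p/2})$ exactly when $p\le p^*$. If $p\kappa>q$, then $p^*<(4p-2)/3\le p$. So $p\le p^*$ implies $p\kappa\le q$, and Theorem 1(i) applies whenever it is needed. ∎

*Corollary 2.* For bounded $T$, the exact-gradient example gives $V_p\gtrsim1$. Otherwise, Theorem 1(ii) and $bT\le\gamma\bar N$ give

$$V_p\gtrsim T^{-p/2}+\frac{T^p}{\gamma\bar N}\ge\big(T^{-p/2}\big)^{2/3}\Big(\frac{T^p}{\gamma\bar N}\Big)^{1/3}=(\gamma\bar N)^{-1/3}.$$

Conversely, take $T=\lfloor(\gamma\bar N)^{2/(3p)}/2\rfloor$ and $n=\lfloor\bar N/T\rfloor$. Since $p\ge4/3$, we have $b\ge\gamma\bar N/(2T)\ge T$. Theorem 1(i) then gives the matching bound. ∎

*Corollary 3.* Apply Theorem 1 with $\chi=\chi_0(1-\gamma)^{n_b}$. The law $\nu$ of Lemma C.3 arises after $n_b$ steps from $\mu+\frac12\chi_0\sqrt\pi(\delta_1-\delta_0)$. This is a probability law at distance at most $\chi_0$, so the lower-bound sampler is admissible. ∎

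### C.5 Proof of Theorem 2

*The sampler.* Take $P=(1-\gamma)I+\gamma\Pi$ and $G(\theta;Z)=\nabla f(\theta)-Z\mathbf e$. Put $\mu(\pm2^k)=c_1k^{-2}2^{-qk}$ for $k\ge1$, with the remaining mass at $0$. Start each chain independently from

$$\nu_0=\mu+c_2\sum_{k\ge1}k^{-2}2^{-qk/2}(\delta_{2^k}-\delta_0).$$

For small $c_1$, (H2) holds and $\mu(0)\ge1/2$. For small $c_2$, $\nu_0$ is a probability law whose squared distance is at most $c_2^2(2/c_1+2)\le1$.

After the burn-in, $\mathbb P(Z_1=2^k)\gtrsim k^{-2}2^{-qk/2}$. The chain holds its value until it is refreshed from $\mu$, and the sum of the samples from the first refresh onward is symmetric. Given $Z_1=2^k$, the batch sum is therefore at least $2^k$ with probability at least $1/2$.

Let $M=C_3T^2\log^2T$ for a large constant $C_3$, and choose $2^k\in[nM,2nM)$. Then

$$\mathbb P(-\xi_{t,1}\ge M)\gtrsim T^{-3q/2}(\log T)^{-q-2}.\tag{17}$$

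*The return is slow.* Since $a<r$, every coordinate satisfies

$$|m_{t,i}|\le\beta\sum_{k\le t}a^{t-k}|g_{k,i}|\le C_*\sqrt{v_{t,i}},\qquad C_*=\frac\beta{\sqrt\rho\,(1-a/r)}.\tag{18}$$

The direction $(0,1)$ is feasible at every point of $\Theta$. Hence $m_{t,2}+D_{t,22}(z_{t+1}-z_t)/\alpha\ge0$. So $z$ decreases by at most $\alpha C_*$ per step, whatever the noise.

*The launch.* By Lemma 2 and Markov's inequality, there is a constant $C_4$ such that

$$\mathcal A_t=\Big\{\sum_{k<t}\min\{x_k^2,x_k\}\le C_4\Big\}$$

has probability at least $1/2$ for all $t\le T$. On $\mathcal A_t$ we have $\sum_{k<t}x_k^2\lesssim1$, so (6) gives $z_k\lesssim1$ for $k\le t$. The second gradient coordinate has no noise, so $|m_{t,2}|+D_{t,22}\lesssim1$.

Suppose in addition that $M':=-\xi_{t,1}\ge M$. For large $T$, we have $m_{t,1}\le-\beta M'/2$ and $D_{t,11}\le2M'$. Since $|w_{t+1}-w_t|\le\alpha\beta/8$,

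$$m_{t,1}+D_{t,11}(w_{t+1}-w_t)/\alpha\le-\beta M'/4.$$

Let $\psi(z)$ be the upper limit for $w$ in the definition of $\Theta$. It is increasing and concave. The curve

$$s\mapsto\big(w_{t+1}+\psi(z_{t+1}+s)-\psi(z_{t+1}),\ z_{t+1}+s\big),\qquad s\ge0,$$

stays in $\Theta$. Optimality of the update along this curve gives

$$\frac{\beta M'}4\psi'(z_{t+1})\le m_{t,2}+D_{t,22}\frac{z_{t+1}-z_t}\alpha\lesssim1+z_{t+1}.$$

Thus $M\lesssim(z_{t+1}+e)^2\log^2(z_{t+1}+e)$, with a constant independent of $C_3$. For large $C_3$, this forces $z_{t+1}\ge(\alpha C_*+1)T+\alpha\beta/8$. By the slow return, $z\ge T+\alpha\beta/8$ for the rest of the run.

*Conclusion.* For $\theta=(w,z)$, the point $\theta^+$ is the projection of $(w,0)$ onto $\Theta$. Its norm is at most $w\le\alpha\beta/8$, because $0\in\Theta$. Hence $\|\mathcal G\|\ge LT$ for the rest of the run.

The event $\mathcal A_t$ is independent of $\xi_t$. For large $T$, the events $\mathcal A_t\cap\{-\xi_{t,1}\ge M\}$ are disjoint. Summing their probabilities over $t<T/4$ and using (17) proves the theorem. ∎

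## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 3

Let $L_h$ be the Lipschitz constant of $h$. We first check that $\|d_t\|\lesssim1$.

- In case (a), $d_t=-\alpha D_t^{-1}(m_t+u)$ with $\|u\|\le L_h$, and (18) applies.
- In case (b), the update separates and gives $D_{t,ii}d_{t,i}^2/\alpha\le(|m_{t,i}|+L_h)|d_{t,i}|$. Again (18) applies.
- In case (c), $D_t$ is scalar and $\|D_t\|\|d_t\|^2/\alpha\le(\|m_t\|+L_h)\|d_t\|$. The proof of (18) gives $\|m_t\|\le C_*\|D_t\|$.

Define $U$ by (11) with $\kappa$ replaced by $2/3$. The estimates (14) and (15) remain valid in all three cases, so there are $\lesssim U$ bad times. Since $a<r$, the large indices contribute at most $y_t$ to $\|e_t\|$. Therefore

$$\sum_{t\ \rm good}\|e_t\|^2\lesssim\sum_{k\ \rm small}x_k^2+\sum_{t<T}\min\{y_t,1\}\lesssim U.$$

At good times we use (8). At bad times, the bounded step and the Lipschitz continuity of $h$ give

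$$\Phi_{t+1}-\Phi_t\le C(1+\|\nabla f(\theta_t)\|)-\frac{3\epsilon}{4\alpha}\|d_t\|^2.$$

Put $\bar\Phi=1+\max_{t\le T}\Phi_t$. Summing these inequalities and using (10) and (H0), we obtain for every $\tau\le T$

$$\Phi_\tau+\sum_{t<\tau}\|d_t\|^2+\sum_{t<\tau,\ \rm good}\|d_t\|_{D_t}^2\lesssim U\sqrt{\bar\Phi}.$$

Hence $\bar\Phi\lesssim U^2$, and both sums are $\lesssim U^2$. By (9), also $\sum_{t<T}\|\eta_t\|^2\lesssim U^2$. Inequality (3) and Step 3 of Lemma C.2 now give (12).

The argument of Section C.2, with $\kappa=2/3$ and $p=q=2$, yields

$$\mathbb E\|\mathcal G(\theta_R)\|^2\lesssim T^{-1}+T^{-3}b^{-1}+\chi b^{-1}\lesssim T^{-1}.\qquad∎$$

### D.2 Proof of Theorem 4

Each coordinate of $X=G(\theta;\cdot)-\nabla f(\theta)$ has $L^8(\mu_\theta)$ norm at most an absolute constant times $B$. By Minkowski's inequality, $\|X\|_8^2\lesssim lB^2$. Lemma 1 with $s=4$ gives

$$\mathbb Ex_t^4\lesssim(1+\chi)l^2B^4/b^2\le T^{-2}.$$

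Hence $W=1+\sum_{t<T}x_t^2$ satisfies $\mathbb EW^2\lesssim1$.

Young's convolution inequality gives $E_T^2\le W/\epsilon$, so (6) gives $\|\nabla f(\theta_t)\|^2\lesssim W$. For any sequence $\rho_t\in[0,1]$,

$$\|D_t\|\le\epsilon+\max_{k\le t}\|g_k\|\lesssim\sqrt W.$$

Sum (7), apply (6), and bound $\mathcal G(\theta_0)$ by (3). This gives

$$\sum_{t<T}\big(\|\mathcal G(\theta_t)\|^2+\|\widehat{\mathcal G}_t\|^2\big)\lesssim W^{3/2}.$$

All constants here depend only on $L,\Delta,\alpha,\beta,\epsilon$. Taking expectations and dividing by $T$ completes the proof. ∎
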